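# Limits of smooth CVaR on path space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gasteratos, Jacquier, Lemercier, Lyons and Salvi (2025) replace the hinge function in conditional value-at-risk (CVaR) by a polynomial of degree $n$, so that signature tests can be calibrated from the expected signature. We determine the best possible accuracy of this method for every linear functional of the signature of Brownian motion or of a uniformly elliptic diffusion in divergence form. The optimal error is given by an iterated Carleman sum. Its order is $n^{-1}$, $n^{-2/3}$, a negative power of $\log n$, $(\log\log n)^{-2}$ or $1$. The lower bound holds for every rule using the same data, and each vanishing rate is attained by a convex surrogate. We then allow the shuffle powers of all functionals up to the truncation level. The optimal error becomes $n^{-1}$, $(\log n)^{-2}$ or $1$, according to the highest log-signature level on which the statistic depends. In dimension at least two and from truncation level three onwards, the smoothed objectives of all degrees together do not determine the one-class SVM.

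**MSC:** 60L10, 41A25, 44A60, 62C20.

## 1 Introduction

A novelty detector for trajectories needs a score and a critical value. In the framework of Gasteratos et al. (2025), the hypothesis $H_0:X\sim\mu$ is tested with a linear functional of the truncated signature,
$$Z=\langle w,S_N(X)\rangle .$$
Rejecting $H_0$ when $Z$ exceeds its $\alpha$-quantile $\mathrm{VaR}_\alpha$ gives false positive rate $1-\alpha$. Under a law $\nu$, this quantile minimises
$$F_\nu(\rho)=\rho+\frac{\mathbb E_\nu[Z-\rho]^+}{1-\alpha},\tag{1.1}$$
and the minimum is $\mathrm{CVaR}_\alpha$ (Rockafellar and Uryasev, 2002).

Gasteratos et al. (2025, Section 3.1) substitute a polynomial $Q_n$ of degree $n$ for $[\cdot]^+$. The shuffle identity gives
$$\mathbb E_\nu[Z^k]=\langle w^{⧢k},\mathbb E_\nu[S(X)]\rangle,\tag{1.2}$$
so the smoothed objective is an explicit function of the expected signature. Optimising also over $w$ yields a smoothed one-class support vector machine (SVM). Their $Q_n$ approximates the hinge on a compact interval, whereas $Z$ is unbounded, and they do not estimate the resulting error. We ask how small this error can be made, by any choice of $Q_n$ or by any other use of the numbers (1.2).

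### 1.1 Contributions

Our first result, Theorem 3.7, answers the question for each fixed $w$. Over paths of length at most $R$, one of the two scores $\pm\langle w,S_N(x)\rangle$ grows like $R^L$, where $L$ is the top level of $w$. The other grows like $R^\beta$ for some rational $\beta\in[0,L]$. The optimal CVaR error has the following order, and the optimal error in the critical value is its square root.

| Growth exponents | Optimal CVaR error |
|---|---|
| $L=1$, or $L=2$ and $\beta=0$ | $n^{-1}$ |
| $L=2,\ \beta=1$ | $n^{-2/3}$ |
| $L=2,\ \beta=2$ | $(\log n)^{-2}$ |
| $L=4,\ \beta<2$ | $(\log n)^{-(8-4\beta)/(4-\beta)}$ |
| $L=4,\ \beta=2$ | $(\log\log n)^{-2}$ |
| all other cases | $1$ |

The lower bounds hold even when the law is known to have a density arbitrarily close to one with respect to $\mu$. The upper bounds use convex polynomials lying above the hinge, so the smoothed problem remains convex and conservative.

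The smoothed SVM has more information, since it evaluates (1.2) for every functional of level at most $N$. Theorem 3.9 gives the optimal error with all of this information. It has order $n^{-1}$ if $Z$ depends only on the increment of the path, and order $(\log n)^{-2}$ if $Z$ also depends on Lévy areas. It does not tend to zero if $Z$ depends on any higher log-signature coordinate. Corollary 3.10 then produces two laws with identical smoothed SVM problems, for every polynomial surrogate, and different true SVM solutions.

### 1.2 Related work

Berg (1988) showed that the cube of a Gaussian variable is not determined by its moments. Slud (1993) extended this to large classes of polynomials in a Gaussian vector. These works contain the phenomenon behind the last row of the table. Our concern is the size of the error at each finite degree, for functionals of a path. Chevyrev and Lyons (2016) give conditions under which the full expected signature determines the law of the signature; Remark 3.11 explains why this is compatible with our lower bounds.

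Rates of weighted polynomial approximation are classical for Hermite and Laguerre weights. The logarithmic scale for the weight $e^{-|x|}$ goes back to Freud, Giroux and Rahman (1978); see the survey of Lubinsky (2007) and the later results of Kononova (2020) and Bizeul and Klartag (2025). The rates $n^{-1}$ and $(\log n)^{-2}$ are those suggested by this theory. Signature statistics also produce unbalanced weights, such as $e^{-\sqrt x}$ on one half-line and $e^{-|x|}$ on the other. These fall outside the convex exponents treated by Levin and Lubinsky (2001). To our knowledge, the resulting intermediate rates and the two minimax theorems are new.

Several tools are borrowed. Controlling a polynomial by its logarithmic integral is standard in Bernstein's approximation problem (Koosis, 1988). Obtaining statistical lower bounds from polynomial approximation by duality follows Lepski, Nemirovski and Spokoiny (1999). The generating function in Lemma 3.5 is of Meixner–Pollaczek type, as in Bizeul and Klartag (2025), and the kernel in Theorem 3.7 is modelled on Jackson's.

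## 2 Test statistics and their smooth surrogates

Fix $d,N\ge1$ and let $X\sim\mu$ be a random geometric rough path in $\mathbb R^d$ on $[0,T]$. A homogeneous basis identifies the free step-$N$ nilpotent Lie algebra with $\mathbb R^D$. Write $l_i$ for the level of the $i$-th coordinate, $|\cdot|$ for the Euclidean norm, and
$$Y=\log S_N(X),\qquad \|y\|=\max_i|y_i|^{1/l_i}.$$
We identify $T^N(\mathbb R^d)$ with its dual and put $P_v(y)=\langle v,\exp y\rangle$. Give $y_i$ weight $l_i$. Then $v\mapsto P_v$ is a graded linear bijection onto the polynomials of weighted degree at most $N$ (Reutenauer, 1993).

**Assumption 2.1.** Under $\mu$, the vector $Y$ has a density $p$ such that, for some $C_0\ge1$,
$$C_0^{-1}e^{-C_0\|y\|^2}\le p(y)\le C_0e^{-\|y\|^2/C_0},\qquad y\in\mathbb R^D.$$

**Example 2.2 (Elliptic diffusions).** Let $X$ be the Stratonovich lift of a diffusion started at a point, with generator $\sum\partial_i(a^{ij}\partial_j)$, where $(a^{ij})$ is symmetric, uniformly elliptic and of class $C_b^\infty$. Brownian motion is a special case. The process $S_N(X)$ has a uniformly subelliptic generator in divergence form on the free nilpotent group. Its heat kernel satisfies two-sided Gaussian bounds in the Carnot–Carathéodory norm (Friz and Victoir, 2010, Chapter 16). That norm is equivalent to $\|\cdot\|$, so Assumption 2.1 holds for every $N$.

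From now on $w$ is fixed, $P=P_w$ is non-constant, and $Z=P(Y)$. Expectations without a subscript refer to $\mu$. The positive constants $c,C$, and those implicit in $\asymp$, may depend on all fixed parameters but not on $n$ or $\nu$.

### 2.1 Growth exponents and depth

The functions $\psi_\pm(R)=\max_{\|y\|\le R}\pm P(y)$ are non-decreasing and semi-algebraic. By Puiseux expansion at infinity, each is either bounded or asymptotic to $cR^{\beta_\pm}$ with $\beta_\pm>0$ rational. In the bounded case we set $\beta_\pm=0$.

**Definition 2.3.** The *growth exponents* of $w$ are $L=\max(\beta_+,\beta_-)$ and $\beta=\min(\beta_+,\beta_-)$. Its *depth* is $s=\max\{l_i:\partial_iP\not\equiv0\}$.

Dilating the top homogeneous part of $P$ shows that $L$ is the top level of $w$. Dilating by $-1$ shows that $\beta=L$ when $L$ is odd. When $L=2$, diagonalising the quadratic part gives $\beta\in\{0,1,2\}$.

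For $\theta\ge0$ and real $m\ge1$, let $\Sigma_\theta(m)=\sum_{1\le k\le m}k^{-\theta}$. Multiplying $m$ by a constant changes this sum by at most a constant factor. Our rates are expressed through
$$\Lambda_n=\Sigma_{L/4}(n),\qquad 
\sigma_n=\begin{cases}\Sigma_{\beta/2}\big(\Lambda_n^{4/(4-\beta)}\big),&\beta\le2,\\ 1,&\beta>2,\end{cases}\qquad 
\tau_n=\Sigma_{s/2}(n).\tag{2.1}$$
The table in Section 1.1 lists the order of $\sigma_n^{-2}$. We also write $a=2/L$ and, if $\beta>0$, $b=2/\beta$. Thus $a\le b$.

### 2.2 The null distribution

The following lemma is proved in Appendix A. Density bounds are understood almost everywhere.

**Lemma 2.4.** *Let $I$ be the interior of the range of $P$. The variable $Z$ has a density $f$ with the following properties.*

1. *$f$ is bounded away from zero on compact subsets of $I$.*
2. *If $\beta_\pm>0$, then $\mu(\pm Z>t)\le e^{-ct^{2/\beta_\pm}}$ and $f(\pm t)\ge e^{-Ct^{2/\beta_\pm}}$ for large $t$.*
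3. *$P$ has finitely many critical values, and $f$ is bounded on every compact interval that avoids them.*

In particular, $\alpha\mapsto q:=\mathrm{VaR}_\alpha(Z)$ is a bijection from $(0,1)$ to $I$.

**Definition 2.5.** The level $\alpha$ is *regular* if $q$ is not a critical value of $P$, and there are $y^*$ and $i$ with $P(y^*)=q$, $l_i=s$ and $\partial_iP(y^*)\ne0$.

All but finitely many $\alpha$ are regular. Indeed, if $\partial_iP\not\equiv0$, then $P(\{\partial_iP\ne0\})$ is semi-algebraic and dense in $I$, so it omits only finitely many points of $I$.

### 2.3 The information available to a surrogate

Fix a regular $\alpha$. Choose $r_0>0$ such that $J=[q-3r_0,q+3r_0]$ lies in $I$ and contains no critical value. Consider the laws on path space
$$\mathcal N_\eta=\{\nu\ll\mu:\ |d\nu/d\mu-1|\le\eta\}.$$
Write $R^0_\nu$ and $R^1_\nu$ for the VaR and CVaR of $Z$ under $\nu$. Fix any $\eta\in(0,\frac12]$ small enough that $R_\nu^0\in J_0=[q-r_0,q+r_0]$ for every $\nu\in\mathcal N_\eta$. The density of $Z$ under such a law lies between $f/2$ and $3f/2$. Hence the convex function (1.1) satisfies
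$$c\le F_\nu''\le C\quad\text{on }J.\tag{2.2}$$

A surrogate of degree $n$ for the fixed score $w$ depends on $\nu$ only through
$$\mathcal D_n^{\rm one}(\nu)=\big(\langle w^{⧢k},\mathbb E_\nu[S(X)]\rangle\big)_{k\le n}.$$
The smoothed SVM depends on $\nu$ only through
$$\mathcal D_n^{\rm all}(\nu)=\big(\langle v^{⧢k},\mathbb E_\nu[S(X)]\rangle\big)_{k\le n,\ v\in T^N(\mathbb R^d)}.$$
The entries are moments of $S_N(X)$, and are finite by Assumption 2.1.

**Definition 2.6.** For $j\in\{0,1\}$ and $\star\in\{{\rm one},{\rm all}\}$, the *optimal error* is
$$\mathcal E^\star_{n,j}=\inf_{\Psi}\ \sup_{\nu\in\mathcal N_\eta}\big|\Psi(\mathcal D^\star_n(\nu))-R^j_\nu\big|,$$
where $\Psi$ ranges over all real-valued functions of the data.

## 3 Optimal calibration from shuffle powers

We first bound the error from below, then construct surrogates that match the bound, and finally treat the larger data set. Throughout, $h_0=\mathbf 1_{(0,\infty)}$ and $h_1=[\cdot]^+$.

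### 3.1 Lower bounds via logarithmic integrals

**Lemma 3.1.** *Let $V\subset L^1(\mu)$ be a linear space containing the constants, let $j\in\{0,1\}$, and put $e_j=\inf_{g\in V}\mathbb E|h_j(Z-q)-g|$. There is $\nu\in\mathcal N_\eta$ such that $\mathbb E_\nu g=\mathbb Eg$ for all $g\in V$ and $R^j_\nu\le R^j_\mu-ce_j$. The constant does not depend on $V$.*

**Proof.** By Hahn–Banach there is $\phi$ with $|\phi|\le1$ that annihilates $V$ and satisfies $\mathbb E[\phi\,h_j(Z-q)]=e_j$. Put $d\nu=(1-\eta\phi)\,d\mu$.

If $j=1$, then $R_\nu^1\le F_\nu(q)=R^1_\mu-\eta e_1/(1-\alpha)$. If $j=0$, then $\nu(Z\le q)=\alpha+\eta e_0$. The density of $Z$ under $\nu$ is bounded on $J$, so $q-R^0_\nu\ge ce_0$. ∎

To bound $e_j$ from below, we show that a polynomial of bounded $L^1(\mu)$ norm cannot grow quickly in the complex plane.

**Lemma 3.2.** *Fix $\kappa,K>0$. Let $m\ge1$ and $\ell=m^{1/\kappa}$. If a polynomial $Q$ of degree at most $m$ satisfies*
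$$\int_{-\ell}^{\ell}|Q(t)|\min(1,|t|)e^{-K|t|^\kappa}\,dt\le K,$$
*then $\log|Q(z)|\le C\,\Sigma_{1/\kappa}(m)(1+|z|)$ for all $z\in\mathbb C$, where $C=C(\kappa,K)$.*

**Proof.** Put $u=\log^+|Q|$ and $\mathcal I=\int_{\mathbb R}u(t)(1+t^2)^{-1}dt$. Let $\varpi\le1$ be the weight in the hypothesis. Since $u\le|Q|\varpi+\log(1/\varpi)$, the interval $[-\ell,\ell]$ contributes to $\mathcal I$ at most
$$C+C\int_1^\ell t^{\kappa-2}dt\le C\,\Sigma_{1/\kappa}(m).$$

Next, $\int_{\ell/2}^\ell|Q|\le2Ke^{Km}$. Expansion in Legendre polynomials bounds the maximum of $|Q|$ on an interval by $(m+1)^2$ times its average. Hence $|Q|\le e^{Cm}$ on $[\ell/2,\ell]$. Chebyshev's growth bound gives $u(t)\le Cm+m\log(|t|/\ell)$ for $|t|\ge\ell$. This region contributes at most $Cm/\ell=Cm^{1-1/\kappa}$. Altogether,
$$\mathcal I\le C\,\Sigma_{1/\kappa}(m).$$

In each half-plane $u$ is bounded by its Poisson integral. For real $t$ we have $|t-i|/|t-z|\le2(1+|z|)/|\operatorname{Im}z|$, and therefore
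$$u(z)\le \frac{4(1+|z|)^2}{\pi|\operatorname{Im}z|}\,\mathcal I.\tag{3.1}$$
Let $M=\sup_zu(z)/(1+|z|)$, which is finite. Consider the circle of radius $R=1+|z|$ about $z$, whose points $\zeta$ satisfy $1+|\zeta|\le2R$. For a small absolute constant $\delta$, at most a quarter of this circle lies in $\{|\operatorname{Im}\zeta|\le\delta R\}$. Use $u\le2RM$ on that part and (3.1) on the rest. Subharmonicity gives $u(z)\le RM/2+CR\,\mathcal I$. Thus $M\le2C\mathcal I$. ∎

We apply this lemma twice. The heavier tail reduces the effective degree of $Q$, and the lighter tail then acts on the reduced degree. This is the source of the iterated sum in (2.1).

**Lemma 3.3.** *Fix $K>0$ and a bounded disc in $\mathbb C$. If $\deg Q\le n$ and $\mathbb E|Q(Z)|\le K$, then $|Q|\le e^{C\sigma_n}$ on the disc.*

**Proof.** Replacing $Z$ by $-Z$ if necessary, assume $\beta_+=L$. If $\beta>0$, Lemma 2.4 gives
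$$f(t)\ge ce^{-C|t|^b},\qquad t\in\mathbb R.\tag{3.2}$$
If $\beta>2$, then $b<1$ and $\Sigma_{1/b}$ is bounded, so Lemma 3.2 with $\kappa=b$ proves the claim.

Suppose $\beta\le2$. We have
$$f(q+x^2)\ge ce^{-C|x|^{2a}},\qquad \int_{\mathbb R}|Q(q+x^2)|\,|x|f(q+x^2)\,dx\le K.$$
Apply Lemma 3.2 to $x\mapsto Q(q+x^2)$ with $\kappa=2a=4/L$ and $m=2n$. It yields
$$\log|Q(z)|\le C_1\Lambda_n\big(1+\sqrt{|z|}\big),\qquad z\in\mathbb C.\tag{3.3}$$
If $\beta=0$, then $\sigma_n\asymp\Lambda_n$ and we are done.

If $0<\beta\le2$, put $m=K_1\Lambda_n^{4/(4-\beta)}$ and $\ell=m^{1/b}$. Then $\Lambda_n\sqrt\ell=K_1^{\beta/4-1}m$. Choose the constant $K_1$ so large that the given disc lies in $\{|z|\le\ell\}$ and that (3.3) gives $|Q|\le2^m$ on $\{|z|=2\ell\}$.

Let $Q_*$ be the Taylor polynomial of $Q$ at $0$ of degree $\lfloor m\rfloor$. Cauchy's estimates give $|Q-Q_*|\le2$ on $\{|z|\le\ell\}$. By (3.2), $Q_*$ satisfies the hypothesis of Lemma 3.2 with $\kappa=b$ and a constant independent of $n$. Hence $\log|Q_*|\le C\,\Sigma_{\beta/2}(m)\le C\sigma_n$ on the disc. ∎

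**Lemma 3.4.** *Fix $K,r>0$ and let $\sigma\ge1$. If $g$ is holomorphic and bounded by $e^{K\sigma}$ on $\{|z-q|\le2r\}$, then*
$$\int_{q-r}^{q+r}|h_j(t-q)-g(t)|\,dt\ge c(K,r)\,\sigma^{-j-1},\qquad j=0,1.$$

**Proof.** Rescale so that $q=0$ and $r=1$. We first recall the classical fact that the $L^1[-1,1]$ distance from $h_j$ to polynomials of degree $m\ge1$ is at least $cm^{-j-1}$.

Choose $k\in\{m+2,m+3\}$ with $k\equiv j \pmod 2$. The expansion $\operatorname{sign}\sin k\theta=\frac4\pi\sum_{l\text{ odd}}l^{-1}\sin lk\theta$ shows that $\operatorname{sign}\sin(k\arccos t)$ annihilates these polynomials. It also shows that the integral of this function against $h_j$ has modulus
$$\frac4\pi\sum_{l\text{ odd}}\frac{k}{l^2k^2-1}\quad(j=0),\qquad\quad \frac4\pi\sum_{l\text{ odd}}\frac{(-1)^{(l-1)/2}}{l(l^2k^2-4)}\quad(j=1).$$
These quantities have order $k^{-j-1}$, which proves the fact.

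The Taylor polynomial of $g$ of degree $m$ differs from $g$ by at most $e^{K\sigma}2^{-m}$ on $[-1,1]$. The integral in the statement is thus at least $cm^{-j-1}-2e^{K\sigma}2^{-m}$. Take $m=\lceil K_1\sigma\rceil$ with $K_1$ large. ∎

### 3.2 Convex surrogates via oscillating polynomials

For the upper bound we need a polynomial that oscillates at frequency $\sigma_n$ near the origin and grows slowly enough for the tails of $Z$. We begin by approximating exponentials.

**Lemma 3.5.** *Fix $\kappa\ge1$ and $\varepsilon\in(0,1]$. Put $\delta_n=2^{-n}$ if $\kappa>1$, and $\delta_n=e^{-n^{1/3}}$ if $\kappa=1$. There is $c\in(0,1]$ such that, for large $n$ and real $\xi$ with $|\xi|\le c\,\Sigma_{1/\kappa}(n)$, some polynomial $p_\xi$ of degree at most $n$ satisfies*
$$|e^{i\xi z}-p_\xi(z)|\le\delta_n\exp\big(\varepsilon|z|^\kappa+\Sigma_{1/\kappa}(n)\,|\operatorname{Im}z|\big),\qquad z\in\mathbb C.$$
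*The coefficients of $p_\xi$ are continuous in $\xi$.*

**Proof.** For $\kappa>1$, take the Taylor polynomial of degree $n-1$. Its error is at most $e^{|\xi||\operatorname{Im}z|}|\xi z|^n/n!$. Since $|z|^n\le(Cn)^{n/\kappa}e^{\varepsilon|z|^\kappa}$, we have
$$|\xi z|^n/n!\le\big(C|\xi|n^{1/\kappa-1}\big)^ne^{\varepsilon|z|^\kappa}.$$
This suffices for small $c$, because $\Sigma_{1/\kappa}(n)\asymp n^{1-1/\kappa}$.

For $\kappa=1$, use the map $\Phi(u)=\frac{2\varepsilon}\pi\log\frac{1+u}{1-u}$ from the unit disc onto $\{|\operatorname{Im}\xi|<\varepsilon\}$. As $\Phi(0)=0$, we can write $e^{iz\Phi(u)}=\sum_kM_k(z)u^k$ with polynomials $M_k$ of degree at most $k$. For large $n$, we have $|\operatorname{Re}\Phi|\le\frac2\pi\log(2n)\le\Sigma_1(n)$ on the circle $|u|=1-1/n$. Consequently
$$|M_k(z)|\le(1-1/n)^{-k}\exp\big(\varepsilon|z|+\Sigma_1(n)|\operatorname{Im}z|\big).$$
If $|\xi|\le\frac\varepsilon\pi\log n$, then $u=\Phi^{-1}(\xi)$ satisfies $|u|\le1-n^{-1/2}$. Take $p_\xi=\sum_{k\le n}M_ku^k$, and note that $\sum_{k>n}(1+n^{-1/2})^{-k}\le e^{-n^{1/3}}$ for large $n$. ∎

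Define $W_\varepsilon(x)=e^{\varepsilon x^a}$ for $x\ge0$. If $\beta>0$, set $W_\varepsilon(x)=e^{\varepsilon|x|^b}$ for $x<0$. If $\beta=0$, fix any $\ell_0\ge1$, and set $W_\varepsilon=1$ on $[-\ell_0,0)$ and $W_\varepsilon=\infty$ on $(-\infty,-\ell_0)$.

**Lemma 3.6.** *Suppose $\sigma_n\to\infty$, and fix $\varepsilon\in(0,1]$. For large $n$ there are $\omega\asymp\sigma_n$ and a real polynomial $U$ of degree at most $n$ such that*
$$U(0)=0,\qquad |U|\le CW_\varepsilon\ \text{ on }\mathbb R,\qquad |U|\ge\tfrac14\ \text{ on }[1/\omega,2/\omega].$$

**Proof.** The hypothesis means that $L\in\{1,2,4\}$ and $\beta\le2$. Write $\Lambda=\Lambda_n$.

*Case 1: $\beta<2$.* Put $\ell=\ell_0$ if $\beta=0$. Otherwise put $\ell=(2\Lambda/\varepsilon)^{1/(b-1/2)}$, so that
$$\Lambda\sqrt{|x|}\le\tfrac\varepsilon2|x|^b\qquad\text{for }x\le-\ell.\tag{3.4}$$
We use Lemma 3.5 with $\kappa=2a$ and a parameter $\varepsilon'\le\varepsilon/4$. If $L\le2$, then $\ell^a\le Cn$, and if $L=4$, then $\ell$ is at most a power of $\log n$. We may therefore fix $\varepsilon'$ so that $\delta_ne^{2\varepsilon'\ell^a}\to0$.

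With $c$ from that lemma, choose $\xi\in[c\Lambda/2,c\Lambda]$ such that $\cos(\xi\sqrt\ell)=0$. The even part of $p_\xi(z)$ is a polynomial in $z^2$. Substitute $z^2=x+\ell$ and take real parts of the coefficients. This gives a polynomial $U_0$ with
$$\big|U_0(x)-\cos(\xi\sqrt{x+\ell})\big|\le\delta_n\exp\Big(\varepsilon'|x+\ell|^a+\Lambda\sqrt{[-x-\ell]^+}\Big),\qquad x\in\mathbb R.$$
By (3.4) and $|x+\ell|^a\le2|x|^a+2\ell^a$, the right-hand side is at most $o(1)W_\varepsilon(x)$, uniformly in $x$. Also $|\cos(\xi\sqrt{x+\ell})|\le W_\varepsilon(x)$, again by (3.4).

Put $\omega=\xi/(2\sqrt\ell)$. Then $\omega\asymp\Lambda^{(4-2\beta)/(4-\beta)}\asymp\sigma_n$. Uniformly on $[0,2/\omega]$,
$$|\cos(\xi\sqrt{x+\ell})|=|\sin\omega x|+o(1).$$
Thus $U=U_0-U_0(0)$ has the required properties.

*Case 2: $L=\beta=2$.* Here $a=b=1$. Use Lemma 3.5 with $\kappa=1$ and $\omega=c\,\Sigma_1(n)$, and put $U(x)=\operatorname{Im}(p_\omega(x)-p_\omega(0))$. Then $|U(x)-\sin\omega x|\le2\delta_ne^{\varepsilon|x|}$. In particular, $|U|\ge\frac12$ on $[1/\omega,2/\omega]$.

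*Case 3: $L=4$, $\beta=2$.* Here $a=\frac12$ and $b=1$. Let $U_1$ be the polynomial of Case 2 with degree $m=\lfloor\log n\rfloor$ and parameter $\varepsilon/2$. Its frequency is $\omega\asymp\log\log n\asymp\sigma_n$, and $|U_1(x)|\le Ce^{\varepsilon|x|/2}$. Since $U_1$ is bounded on $[-1,1]$, Chebyshev's growth bound also gives
$$|U_1(x)|\le C(2+2x)^m\le(Cm)^{2m}e^{\varepsilon\sqrt x/2},\qquad x\ge0.\tag{3.5}$$

We now damp $U_1$ on the positive half-line. Let $\Xi$ be a centred Gaussian variable of variance $\varepsilon$, so that $\mathbb Ee^{i\Xi z}=e^{-\varepsilon z^2/2}$. Take $p_\xi$ from Lemma 3.5 with $\kappa=1$, degree $n$ and parameter $\varepsilon/2$. Let $U_2(z^2)$ be the even part of $\mathbb E[p_\Xi(z);|\Xi|\le c\Lambda]$, with its coefficients replaced by their real parts. For $x\ge0$, the Gaussian tail bound gives
$$|U_2(x)-e^{-\varepsilon x/2}|\le e^{-c'\log^2n}\,e^{\varepsilon\sqrt x/2}.\tag{3.6}$$
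For $x\le0$,
$$|U_2(x)|\le e^{\varepsilon|x|/2}+\delta_ne^{(\Lambda+1)\sqrt{|x|}}\le\big(1+\delta_ne^{(\Lambda+1)^2/(2\varepsilon)}\big)e^{\varepsilon|x|/2}\le2e^{\varepsilon|x|/2}.$$

Set $U=U_1U_2$, which has degree at most $m+n/2\le n$. For $x\le0$ we get $|U|\le Ce^{\varepsilon|x|}$. For $x\ge0$, the estimates (3.5) and (3.6) give $|U|\le Ce^{\varepsilon\sqrt x}$, because $m\log m=o(\log^2n)$. Finally, $U_2=1+o(1)$ on $[1/\omega,2/\omega]$. ∎

We can now identify the optimal error for a fixed score.

**Theorem 3.7 (One functional).** *Under Assumption 2.1, for every regular $\alpha$ and every sufficiently small fixed $\eta>0$,*
$$\mathcal E^{\rm one}_{n,0}\asymp\sigma_n^{-1},\qquad \mathcal E^{\rm one}_{n,1}\asymp\sigma_n^{-2}.$$
*If $\sigma_n\to\infty$, then for large $n$ there is a convex polynomial $Q_n\ge[\cdot]^+$ of degree at most $n$ such that, for every $\nu\in\mathcal N_\eta$,*
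$$0\le\min_{\rho\in\mathbb R}\Big\{\rho+\frac{\mathbb E_\nu Q_n(Z-\rho)}{1-\alpha}\Big\}-R^1_\nu\le C\sigma_n^{-2},\tag{3.7}$$
*and every minimiser is within $C\sigma_n^{-1}$ of $R^0_\nu$.*

**Proof.** *Lower bounds.* Suppose $\deg Q\le n$ and $\mathbb E|h_j(Z-q)-Q(Z)|\le1$. Then $\mathbb E|Q(Z)|\le C$. Lemmas 3.3 and 3.4, together with $f\ge c$ on $J_0$, give
$$\mathbb E|h_j(Z-q)-Q(Z)|\ge c\sigma_n^{-j-1}.$$
Taking $c\le1$, this holds for all $Q$ of degree at most $n$. Lemma 3.1 provides $\nu\in\mathcal N_\eta$ with $\mathcal D_n^{\rm one}(\nu)=\mathcal D_n^{\rm one}(\mu)$ and $R^j_\mu-R^j_\nu\ge c\sigma_n^{-j-1}$. Every rule errs by at least half this gap at $\mu$ or at $\nu$.

*Upper bounds.* The quantities $R^j_\nu$ are bounded on $\mathcal N_\eta$, so we may assume that $\sigma_n\to\infty$ and that $n$ is large. We construct a convex $Q_n\ge[\cdot]^+$ with
$$\mathbb E_\nu Q_n(Z-\rho)-\mathbb E_\nu[Z-\rho]^+\le C\sigma_n^{-2},\qquad\rho\in J_0,\ \nu\in\mathcal N_\eta.\tag{3.8}$$
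We may assume $\beta_+=L$. Otherwise we construct $\widetilde Q_n$ for $-Z$ and $-J_0$, and use $Q_n(x)=x+\widetilde Q_n(-x)$. If $\beta=0$, choose $\ell_0$ such that $Z-\rho\ge-\ell_0$ for all $\rho\in J$.

By Lemma 2.4 there is $\varepsilon>0$ such that, uniformly in $\rho\in J$ and $\nu\in\mathcal N_\eta$,
$$\int_0^\infty\mathbb E_\nu[Z-\rho-t]^+\,W_\varepsilon(t)^4dt+\int_{-\infty}^0\mathbb E_\nu[t-Z+\rho]^+\,W_\varepsilon(t)^4dt\le C,\tag{3.9}$$
with the convention $0\cdot\infty=0$. Take $U$ from Lemma 3.6 with degree $\lfloor n/4\rfloor$; its frequency still satisfies $\omega\asymp\sigma_n$. Define the non-negative polynomial
$$k(t)=\frac1M\Big(\frac{U(t)}t\Big)^4,\qquad M=\int_{-r_0}^{r_0}\Big(\frac{U(t)}t\Big)^4dt\ge c\omega^3.$$
Splitting the integral at $|t|=1/\omega$ gives
$$\int_{-r_0}^{r_0}t^2k(t)\,dt\le\omega^{-2}+\frac CM\int_{1/\omega}^\infty\frac{dt}{t^2}\le C\omega^{-2}.\tag{3.10}$$

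Let $Q''=k$ and $Q(-r_0)=Q'(-r_0)=0$. Then $Q$ is convex, has degree at most $n$, and
$$Q(x)=\int_{-r_0}^{r_0}[x-t]^+k(t)\,dt+\int_{r_0}^\infty[x-t]^+k(t)\,dt+\int_{-\infty}^{-r_0}[t-x]^+k(t)\,dt.\tag{3.11}$$
Put $\bar t=\int_{-r_0}^{r_0}tk(t)\,dt$ and $Q_n(x)=Q(x+\bar t)$. Jensen's inequality in the first integral shows that $Q_n\ge[\cdot]^+$.

Let $\rho\in J_0$ and $G(\rho)=\mathbb E_\nu[Z-\rho]^+$. Substitute $x=Z-\rho+\bar t$ in (3.11) and take expectations. The last two integrals contribute at most $C\omega^{-3}$, by (3.9). Since $G''\le C$ on $J$, the first contributes
$$\int_{-r_0}^{r_0}G(\rho+t-\bar t)\,k(t)\,dt\le G(\rho)+C\int_{-r_0}^{r_0}(t-\bar t)^2k(t)\,dt\le G(\rho)+C\omega^{-2},$$
by (3.10). This proves (3.8).

The smoothed objective dominates $F_\nu$ everywhere and exceeds it by at most $C\sigma_n^{-2}$ at $R^0_\nu\in J_0$. This gives (3.7). Any minimiser $\hat\rho$ satisfies $F_\nu(\hat\rho)\le\min F_\nu+C\sigma_n^{-2}$. Convexity and (2.2) then give $|\hat\rho-R^0_\nu|\le C\sigma_n^{-1}$. By (1.2), both estimates are functions of $\mathcal D^{\rm one}_n(\nu)$. ∎

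**Remark 3.8.** The rule in Definition 2.6 may use complete knowledge of $\mu$, and it receives the expected signature entries without sampling error. The laws that it fails to distinguish from $\mu$ have relative entropy at most $\eta^2$.

### 3.3 Mixed moments and one-class support vector machines

Let $V_n$ be the span of the powers $P_v^k$ with $v\in T^N(\mathbb R^d)$ and $k\le n$. Knowing $\mathcal D^{\rm all}_n(\nu)$ is equivalent to knowing $\mathbb E_\nu Q(Y)$ for all $Q\in V_n$. Each coordinate $y_i$ is some $P_v$. By polarisation, $V_n$ therefore contains all polynomials of ordinary degree at most $n$. Its elements have ordinary degree at most $nN$.

**Theorem 3.9 (All functionals).** *Under the hypotheses of Theorem 3.7, $\mathcal E^{\rm all}_{n,0}\asymp\tau_n^{-1}$ and*
$$\mathcal E^{\rm all}_{n,1}\asymp\tau_n^{-2}\asymp\begin{cases}n^{-1},&s=1,\\ (\log(n+1))^{-2},&s=2,\\ 1,&s\ge3.\end{cases}$$
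*If $s\ge3$, then for each $j\in\{0,1\}$ there is a single $\nu\in\mathcal N_\eta$ with $R^j_\nu<R^j_\mu$ and $\mathcal D_n^{\rm all}(\nu)=\mathcal D_n^{\rm all}(\mu)$ for every $n$.*

**Proof.** *Lower bounds.* Take $y^*$ and $i$ from Definition 2.5, and write $y=(y',t)$ with $t=y_i$. The holomorphic implicit function theorem gives a ball $B$ about $(y^*)'$ and a radius $r>0$ with the following property. For each $y'\in B$ there is a function $\varphi_{y'}$, holomorphic on $\{|z-q|\le2r\}$ and real on the real axis, such that
$$P(y',\varphi_{y'}(z))=z,\qquad|\varphi_{y'}|\le C,\qquad|\varphi_{y'}'|\ge c.$$

Suppose $Q\in V_n$ and $e:=\mathbb E|h_j(Z-q)-Q(Y)|\le1$. On $B\times\mathbb R$ we have $p(y',t)\ge ce^{-C_0|t|^{2/s}}$. By Fubini's theorem, some $y'\in B$ satisfies
$$\int_{\mathbb R}\big|h_j(P(y',t)-q)-Q(y',t)\big|\,e^{-C_0|t|^{2/s}}dt\le Ce.\tag{3.12}$$
Lemma 3.2, with $\kappa=2/s$ and $m=nN$, now gives $\log|Q(y',z)|\le C\tau_n(1+|z|)$. Hence $g(z)=Q(y',\varphi_{y'}(z))$ is bounded by $e^{C\tau_n}$ on the disc.

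Restrict (3.12) to $\varphi_{y'}([q-r,q+r])$ and change variables. Lemma 3.4 gives $e\ge c\tau_n^{-j-1}$, and Lemma 3.1 yields the lower bounds. If $s\ge3$, then $\tau_n$ is bounded, so we may apply Lemma 3.1 to the space of all polynomials in $Y$. This proves the last assertion.

*Upper bounds.* Only $s\le2$ and large $n$ need an argument. Let $\widetilde Y\in\mathbb R^{D_s}$ collect the coordinates of level at most $s$. Its density is at most $Ce^{-c|y|^{2/s}}$, and $P$ is a polynomial on $\mathbb R^{D_s}$. Put $H=[P-\rho]^+$. All estimates below are uniform in $\rho\in J$.

On any line, the derivative of $H$ is piecewise monotone with a bounded number of pieces. Within a ball of radius $R\ge1$ about the origin it is bounded by $CR^L$, so its variation there is at most $CR^L$. Integration along lines parallel to $z$ gives
$$\int_{|y|\le R}|H(y+z)+H(y-z)-2H(y)|\,dy\le C|z|^2(R+|z|)^{L+D_s}.$$
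Summing over shells, we obtain
$$\mathbb E|H(\widetilde Y+z)+H(\widetilde Y-z)-2H(\widetilde Y)|\le C|z|^2(1+|z|)^{L+D_s}.\tag{3.13}$$

Let $\chi$ be a real, even Schwartz function of integral one whose Fourier transform is supported in the unit ball. For $\lambda\ge1$, put $\chi_\lambda=\lambda^{D_s}\chi(\lambda\,\cdot)$ and $H_\lambda=H\mathbf 1_{\{|y|\le\lambda\}}$. Integrate (3.13) against $|\chi_\lambda|$ and use $|H-H_\lambda|\le C\lambda^{-2}(1+|y|)^{L+2}$. This gives
$$\mathbb E\big|(H-H_\lambda*\chi_\lambda)(\widetilde Y)\big|\le C\lambda^{-2}.$$
By Fourier inversion,
$$H_\lambda*\chi_\lambda(y)=\int_{|\xi|\le\lambda}e^{i\xi\cdot y}\gamma(\xi)\,d\xi,\qquad\int|\gamma|\le C\lambda^{L+2D_s}.$$

Choose $\varepsilon$ with $\mathbb E\exp(\varepsilon|\widetilde Y|^{2/s})<\infty$. Apply Lemma 3.5 with $\kappa=2/s$, and take $\lambda=c\tau_n$. Replace $e^{i\xi\cdot y}$ by $p_{|\xi|}(y\cdot\xi/|\xi|)$ and take real parts. The additional $L^1$ error is at most $C\delta_n\lambda^{L+2D_s}=o(\tau_n^{-2})$. We have thus found $Q_\rho\in V_n$ with
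$$\mathbb E\big|[Z-\rho]^+-Q_\rho(Y)\big|\le C\tau_n^{-2}.$$

Since $d\nu/d\mu\le\frac32$, the data determine $F_\nu$ on $J$ to within $C\tau_n^{-2}$. Minimising this approximation over $J$, up to an error $\tau_n^{-2}$, recovers $R^1_\nu$ within $C\tau_n^{-2}$. By (2.2) it recovers $R^0_\nu$ within $C\tau_n^{-1}$. ∎

Following Gasteratos et al. (2025), the population one-class SVM under $\nu$ is the unique minimiser $v_\nu\in T^N(\mathbb R^d)$ of
$$\mathrm{CVaR}_\alpha(-\langle v,S_N(X)\rangle)+\tfrac12|v|^2.$$
Equivalently, one minimises the convex function
$$\mathcal L_\nu(v,\rho)=\rho+\frac{\mathbb E_\nu[-\langle v,S_N(X)\rangle-\rho]^+}{1-\alpha}+\frac12|v|^2.$$

**Corollary 3.10 (One-class SVM).** *Let $d\ge2$ and $N\ge3$, and suppose Assumption 2.1 holds. For every $\alpha\in(0,1)$ and $\eta>0$ there are $\nu_0,\nu_1\in\mathcal N_\eta$ with $v_{\nu_0}\ne v_{\nu_1}$, such that $\mathcal L_{\nu_0}$ and $\mathcal L_{\nu_1}$ become identical whenever $[\cdot]^+$ is replaced by a polynomial.*

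**Proof.** Let $(v^*,\rho^*)$ minimise $\mathcal L_\mu$. The first-order conditions are
$$\mathbb E\zeta=1-\alpha,\qquad\mathbb E[\zeta S_N]=(1-\alpha)v^*,\tag{3.14}$$
where $\zeta\in[0,1]$ is a subgradient of the hinge at $-P_{v^*}(Y)-\rho^*$. The level-zero coordinate of $v^*$ is therefore $1$. Since $S^{11}>0$ almost surely, $P_{v^*}$ is non-constant. Hence $\zeta$ is almost surely the indicator of $\{-P_{v^*}(Y)>\rho^*\}$.

We first perturb the law so that its SVM has depth $N$. Fix a non-zero Lie element $e$ of level $N$, and put
$$v_\delta=v^*+\delta e,\qquad A_\delta=\{-P_{v_\delta}>\rho^*\}.$$
Choose closed balls $B\subset A_0$ and $B'\subset\{-P_{v^*}<\rho^*\}$. For small $\delta\ne0$ we have $B\subset A_\delta$, $B'\cap A_\delta=\emptyset$ and $\langle v_\delta,e\rangle\ne0$. Moreover,
$$(1-\alpha)v_\delta-\mathbb E[\mathbf 1_{A_\delta}(Y)S_N]\longrightarrow0\qquad(\delta\to0).$$
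The coordinates of $\exp y$ are linearly independent on $B$. This vector therefore equals $\mathbb E[\phi_\delta(Y)S_N]$ for some $\phi_\delta$ supported on $B$, with $\sup|\phi_\delta|\to0$. Add a multiple of $\mathbf 1_{B'}$ to give $\phi_\delta$ mean zero, and set $d\nu_0=(1+\phi_\delta(Y))\,d\mu$. The conditions (3.14) hold under $\nu_0$ at $(v_\delta,\rho^*)$, so $v_{\nu_0}=v_\delta$.

For small $\delta$, the law $\nu_0$ belongs to $\mathcal N_{\eta/2}$ and satisfies Assumption 2.1. Since $\exp(y+te)=\exp y+te$, the polynomial $P_{-v_\delta}$ has a constant non-zero derivative in the direction $e$. It has depth $N$, and every $\alpha$ is regular for it.

Apply Theorem 3.9 to this polynomial in a small neighbourhood of $\nu_0$. We obtain $\nu_1\in\mathcal N_\eta$ under which $S_N$ has the same moments as under $\nu_0$, while $-\langle v_\delta,S_N\rangle$ has strictly smaller CVaR. Thus the smoothed objectives coincide and $\min\mathcal L_{\nu_1}<\min\mathcal L_{\nu_0}$. Finally, CVaR is positively homogeneous, so optimising along the ray through $v_\nu$ gives $\min\mathcal L_\nu=-\frac12|v_\nu|^2$. Hence $v_{\nu_1}\ne v_{\nu_0}$. ∎

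**Remark 3.11 (The full expected signature).** If $\mu$ is Wiener measure, the expected signature of each $\nu\in\mathcal N_\eta$ has infinite radius of convergence. It therefore determines the law of the signature (Chevyrev and Lyons, 2016). When $s\ge3$, the missing information lies in signature coordinates that are not polynomials in $S_N$. Shuffle powers of functionals of level at most $N$ never reach these coordinates, and our lower bounds do not cover methods that use them.

## 4 Examples

Let $d\ge2$, and write $x_i=S^i(X)$ and $A=S^{12}(X)-S^{21}(X)$. Theorems 3.7 and 3.9 give the following optimal CVaR errors.

| Statistic | $(L,\beta,s)$ | One functional | All functionals |
|---|---|---|---|
| $x_1^2+x_2$ | $(2,1,1)$ | $n^{-2/3}$ | $n^{-1}$ |
| $A$ | $(2,2,2)$ | $(\log n)^{-2}$ | $(\log n)^{-2}$ |
| $A^2+x_1$ | $(4,1,2)$ | $(\log n)^{-4/3}$ | $(\log n)^{-2}$ |
| $A^2-x_1^2$ | $(4,2,2)$ | $(\log\log n)^{-2}$ | $(\log n)^{-2}$ |
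| $x_1^3$ | $(3,3,1)$ | $1$ | $n^{-1}$ |
| $S^{112}$ | $(3,3,3)$ | $1$ | $1$ |

For the area $A$, locating the critical value to accuracy $\epsilon$ thus requires degree $\exp(\Theta(1/\epsilon))$. For $A^2-x_1^2$, a univariate surrogate requires degree $\exp\exp(\Theta(1/\epsilon))$.

Consider also the squared distance to the expected signature, $|S_k(X)-\mathbb E S_k(X)|^2$. It is a linear functional of level $N=L=2k$, with $\beta=0$ and $s=k$. With either data set, its optimal CVaR error has order $n^{-1}$ for $k=1$, order $(\log n)^{-2}$ for $k=2$, and order $1$ for $k\ge3$.

## 5 Conclusion

The accuracy of polynomial CVaR smoothing is fixed by two growth exponents of the score, and convex majorants of the hinge attain every vanishing rate. Pooling the shuffle powers of all scores can improve the rate, up to a limit fixed by the depth of the score. Beyond depth two, no rule based on these data is consistent.

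Our constants depend on the score and on the confidence level. Assumption 2.1 also excludes time-augmented paths, whose signatures have no density on the full group. Sharp rates for these paths, and rates that are uniform as $\alpha\to1$, are not addressed here.

## Appendix A. Proof of Lemma 2.4

A non-constant polynomial has non-zero gradient almost everywhere, so $Z$ has a density. If $\beta_\pm>0$ and $t$ is large, then $\pm Z>t$ forces $\|Y\|\ge ct^{1/\beta_\pm}$. Assumption 2.1 gives the stated tail bound.

*Lower density bounds.* Let $R\ge1$ and $0<\delta\le1$. Suppose that the box $\{\|y\|\le R\}$ contains points $y^0,y^1$ with $P(y^0)\le t-2\delta$ and $P(y^1)\ge t+2\delta$. The Euclidean unit neighbourhood of this box lies in $\{\|y\|\le2R\}$. There $|\nabla P|\le M:=CR^N$, and we may take $M\ge1$.

For every $z\perp y^1-y^0$ with $|z|\le\delta/M$, the image under $P$ of the segment $[y^0+z,y^1+z]$ contains $[t-\delta,t+\delta]$. The preimage of a Borel subset $E$ of that interval therefore has length at least $|E|/M$ on each such segment. Integrating over $z$ gives
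$$f\ge c\,(\delta/M)^{D-1}M^{-1}e^{-4C_0R^2}\qquad\text{on }[t-\delta,t+\delta].$$
On a compact subset of $I$, we can keep $R$ and $\delta$ fixed. For $\pm t$ large, take $\delta=1$ and $R=C|t|^{1/\beta_\pm}$, with one endpoint at the origin. This proves the first two assertions.

*Upper density bound.* The critical values of $P$ form a semi-algebraic null set, which is finite. Let $J$ be a compact interval avoiding them. A continuous semi-algebraic function on a closed semi-algebraic set has at most polynomial growth (Bochnak, Coste and Roy, 1998, Proposition 2.6.2). Applied to $1/|\nabla P|$ on $P^{-1}(J)$, this gives an exponent $k$ such that
$$\max_i|\partial_iP|\ge cR^{-k}\qquad\text{on }P^{-1}(J)\cap\{\|y\|\le R\},\quad R\ge1.$$

Let $E\subset J$ be Borel. On a line parallel to the $i$-th axis, $P$ is either constant or at most $N$-to-one. The points of this line with $P\in E$ and $|\partial_iP|\ge cR^{-k}$ thus have total length at most $CR^k|E|$. Integrate over the other coordinates and sum over $i$. The volume of $P^{-1}(E)\cap\{\|y\|\le R\}$ is then at most $CR^{k+ND}|E|$. Consequently
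$$\mu(Z\in E)\le C|E|\sum_{R=1}^\infty R^{k+ND}e^{-(R-1)^2/C_0}\le C|E|.\qquad∎$$
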